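# The Computational Price of Sharp Variance Bounds in Complex Randomized Experiments

Claude

*Autonomous unpublished manuscript*

## Abstract

The variance of a treatment effect estimator depends on potential outcomes that are never observed together, so design-based inference relies on upper bounds. In simple two-arm experiments, the Fréchet–Hoeffding coupling gives the sharp bound. We determine how closely the sharp bound can be approached in polynomial time under a general design. Suppose that jointly observable adjusted outcomes are independent. We give a closed-form variance estimator that is conservative for every design and population and, under this condition, is within a factor of two of the sharp bound. The factor two is optimal. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no valid polynomial-time confidence interval of any form is guaranteed to be within $\sqrt2-\epsilon$ of the length implied by the sharp bound. On the same experiments, that length is attainable with polynomially many observations and unrestricted computation. A constant gap persists in Bernoulli experiments on bounded-degree networks. When outcomes are dependent across units, no constant factor is attainable, even in two-arm Bernoulli experiments without interference.

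## 1 Introduction

Since Neyman (1923), finite population inference has had to work with variances that the data do not identify. The usual remedy is an identified upper bound, and the best such bound is the largest variance consistent with what can be observed. Robins (1988) found this sharp bound for binary outcomes, and Aronow, Green and Lee (2014) found it for the difference in means with general outcomes. Mikhaeil and Green (2024) extended it to general regression adjustment. In each case, the bound is computed by sorting the outcomes in the two arms.

Many experiments are more complicated. Restricted randomization and interference create many pairs of potential outcomes that cannot be seen together, and these pairs overlap. Mikhaeil and Green close by asking how sharp bounds extend to such designs, and Harshaw, Middleton and Sävje (2026) raise the same question. The definition extends readily. The difficulty is whether any feasible method can deliver the resulting precision.

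This paper answers that question. The natural analogue of the two-arm problem is the case in which jointly observable adjusted outcomes are independent, so that the marginals again carry all observable information. Here we find an exact threshold (Theorem 1). An explicit quadratic estimator is within a factor of two of the sharp bound under every design, and guaranteeing any smaller factor is NP-hard. The lower bound applies to all confidence procedures, including bootstraps, inverted randomization tests and intervals centered at other estimators. The obstacle is purely computational, because an inefficient procedure attains the sharp bound on the same experiments.

Two further results show that the difficulty also arises under familiar designs. It is present for direct effects under Bernoulli assignment on bounded-degree networks (Theorem 2). If outcomes may be dependent across units, the gap is unbounded even when treatment is assigned by fair coins and there is no interference (Theorem 3).

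**Related work:** Imbens and Menzel (2021) base a bootstrap on the two-arm sharp bound. Gao, Ge and Qian (2024) obtain sharp bounds for multi-arm experiments from multi-marginal optimal transport. For general designs, Aronow and Samii (2017) and Middleton (2021) construct quadratic bounds, and Harshaw et al. (2026) optimize over all of them. Park and Wager (2026) and Klosin and Roth (2026) propose further conservative estimators. To our knowledge, none of these general methods has been shown to be within a universal factor of the sharp bound.

The closest hardness results are those of Altschuler and Boix-Adserà (2020), who encode clique problems in the cost of a multi-marginal transport problem. In our setting the cost is always the square of a sum, so the difficulty must be encoded in the design. Bhattacharya and Sen (2025) find computational barriers to a different task, evaluating causal effects in an outcome model with interference.

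Our reductions borrow from complexity theory and cryptography. Theorem 1 uses the consistency graphs of Feige et al. (1996), symmetrized in the spirit of Feige and Kilian (1998). Theorem 3 adapts the two-prover zero-knowledge protocol of Crépeau et al. (2019), which builds on Ben-Or et al. (1988). It also uses the idea of building many-way oblivious transfer from two-way transfer (Brassard, Crépeau and Robert, 1986) and the idea of hiding which of two statements is being proved (Feige and Shamir, 1990).

## 2 Setup

Consider a finite population of $N$ blocks, such as strata, villages or networks. Block $i$ has covariates $X_i$ and potential outcomes $Y_{i1},\dots,Y_{iK}$, one for each relevant combination of a unit and an exposure. The target is $N^{-1}\sum_{i,k}c_kY_{ik}$ for known coefficients $c_k$.

The experiment reveals the outcomes of block $i$ indexed by a random set $S_i\subseteq\{1,\dots,K\}$. The sets $S_i$ are independent copies of a set $S$, whose known distribution we call the *design*. Write
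$$R_k=\mathbb 1\{k\in S\},\qquad \pi_k=\mathbb E R_k\in(0,1),\qquad \pi_{kl}=\mathbb E R_kR_l .$$
We say that $k$ and $l$ *conflict* if $\pi_{kl}=0$.

Given fixed outcome models $f_k$, the adjusted outcomes are $x_{ik}=c_k(Y_{ik}-f_k(X_i))$. We omit any coordinate whose adjusted outcome is identically zero. After subtracting the known contribution of the outcome models, the target and its regression-adjusted estimator are
$$\tau=\frac1N\sum_{i=1}^N\sum_{k=1}^Kx_{ik},\qquad \hat\tau=\frac1N\sum_{i=1}^N\sum_{k\in S_i}\frac{x_{ik}}{\pi_k}.$$
Let $\Gamma_N$ be the empirical distribution of the vectors $x_1,\dots,x_N$. The scaled randomization variance is
$$V_N:=N\operatorname{Var}(\hat\tau)=\mathbb E_{\Gamma_N}v(x),\qquad v(x)=\sum_{k,l}A_{kl}x_kx_l,\qquad A_{kl}=\frac{\pi_{kl}}{\pi_k\pi_l}-1. \tag{1}$$
The terms belonging to conflicting pairs have coefficient $-1$ and are never observed.

Every design in this sense occurs in a two-arm experiment without interference. To see this, take $K$ units per block, treat those in $S$, and let the adjusted control outcomes be zero.

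## 3 Sharp Variance Bounds

### 3.1 Sharp Bounds for a General Design

The experiment identifies the distribution of $x_s=(x_k)_{k\in s}$ for each set $s$ with $P(S=s)>0$. A distribution on $\mathbb R^K$ is *compatible* if it has these observable marginals. With $\Pi$ the set of compatible distributions, the sharp variance bound is
$$\mathrm{SVB}=\max_{\gamma\in\Pi}\mathbb E_\gamma v(x).$$
Until Section 4.2, we evaluate bounds under the following condition.

**Assumption 1 (Independence of jointly observable outcomes).** There are centered, nondegenerate distributions $F_1,\dots,F_K$, with finite variances $\sigma_k^2$, such that each observable $x_s$ has distribution $\bigotimes_{k\in s}F_k$.

The assumption leaves the dependence between conflicting outcomes unspecified. Its independence requirement is vacuous when each block reveals one outcome, as in two-arm and multi-arm experiments.

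Under Assumption 1, the product distribution $\mu=\bigotimes_kF_k$ is compatible and has variance
$$D:=\mathbb E_\mu v=\sum_k\frac{1-\pi_k}{\pi_k}\sigma_k^2 .$$
Every $\gamma\in\Pi$ satisfies
$$\mathbb E_\gamma v=\sum_k\frac{\sigma_k^2}{\pi_k}-\mathbb E_\gamma\Big(\sum_kx_k\Big)^2=D-2\sum_{k<l:\ \pi_{kl}=0}\mathbb E_\gamma x_kx_l. \tag{2}$$
If a block is one unit with two arms, maximizing (2) gives the Fréchet–Hoeffding bound of Mikhaeil and Green (2024) for Bernoulli experiments.

### 3.2 A Closed-Form Bound

Let $T_k=R_k$ if $\pi_k\le1/2$ and $T_k=1-R_k$ otherwise. Put $\omega_k=\mathbb ET_k=\min(\pi_k,1-\pi_k)$, and define
$$Q_{kl}=\frac{\omega_k\omega_l+\{1-2\max(\omega_k,\omega_l)\}\,\mathbb E T_kT_l}{\pi_k\pi_l},\qquad B=A+Q .$$
Our variance estimator is
$$\hat V=\frac1N\sum_{i=1}^N\sum_{k,l\in S_i}\frac{B_{kl}}{\pi_{kl}}x_{ik}x_{il}. \tag{3}$$

**Proposition 1.** *For every design, $Q$ is positive semidefinite, $B_{kl}=0$ on all conflicting pairs, and $B_{kk}=2A_{kk}$. Hence $\mathbb E\hat V\ge V_N$ for every $N\ge1$ and every finite population.*

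*Proof.* Expanding the squares shows that
$$x^\top Qx=\Big(\sum_k\frac{\omega_kx_k}{\pi_k}\Big)^2+\int_0^1\mathbb E\Big(\sum_{k:\,2\omega_k\le u}\frac{T_kx_k}{\pi_k}\Big)^2du\ \ge 0 .$$
On the diagonal, $Q_{kk}=\omega_k(1-\omega_k)/\pi_k^2=A_{kk}$.

Suppose that $k$ and $l$ conflict and $\pi_l\le\pi_k$. Then $\pi_k+\pi_l\le1$, so $T_l=R_l$. If $\pi_k\le1/2$, then $T_kT_l=0$ and $Q_{kl}=1$. If $\pi_k>1/2$, then $T_kT_l=R_l$ and $\omega_l=\pi_l\le\omega_k$, so
$$Q_{kl}=\frac{\pi_l(\omega_k+1-2\omega_k)}{\pi_k\pi_l}=1 .$$
In both cases $B_{kl}=0$. Therefore $\mathbb E\hat V=\mathbb E_{\Gamma_N}x^\top Bx\ge V_N$. ∎

**Corollary 1.** *Under Assumption 1, $D\le\mathrm{SVB}\le2D$ for every design.*

*Proof.* The distribution $\mu$ is compatible, and $\mathbb E_\gamma x^\top Bx=2D$ for every $\gamma\in\Pi$. ∎

**Remark.** In a balanced two-arm experiment, $B$ gives Neyman's bound. The bound of Aronow and Samii (2017) adds one to $A_{kk}$ for each conflict involving $k$, which can inflate the diagonal by an arbitrarily large factor. Proposition 1 also shows that the program of Harshaw et al. (2026), with objective $\sum_k\sigma_k^2B_{kk}$, has value at most $2\,\mathrm{SVB}$.

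## 4 Estimation of Sharp Variance Bounds

An *instance* specifies a design and its observable marginals. Under Assumption 1, it lists the possible sets $S$ with their probabilities, together with finitely supported distributions $F_k$. All these numbers are rational. Its *size* is the least integer $n$ that bounds the length of this description and for which all listed probabilities, atom masses and absolute values of nonzero atoms lie in $[1/n,n]$. Thus hardness cannot come from exponentially small numbers.

A *procedure* receives the instance and the observed data and returns an interval $\mathrm{CI}$. It may be randomized. It runs in polynomial time if its running time is polynomial in $n$ and $N$. Giving it the true observable marginals only strengthens our lower bounds. Fix $\alpha\in(0,1/2)$ and let $z=z_{1-\alpha/2}$.

**Definition.** A procedure is *$C$-sharp* on a class of instances if the following holds for some exponent $\kappa$. Take any sequence of instances in the class, any compatible distributions $\Gamma$, and any $N\to\infty$ with $N\ge n^\kappa$. Form the population $\mathcal U_N$ by drawing $N$ blocks independently from $\Gamma$. Then
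$$P(\tau\in\mathrm{CI}\mid\mathcal U_N)\ge1-\alpha-o_p(1), \tag{4}$$
$$|\mathrm{CI}|\le2z\sqrt{(C+o_p(1))\,\mathrm{SVB}/N}. \tag{5}$$

Coverage in (4) is design-based, since the population is held fixed. For a fixed instance satisfying Assumption 1, Lemma 2 in the Appendix shows that no procedure is $C$-sharp with $C<1$.

Let $\mathcal C$ be the class of all instances satisfying Assumption 1. Let $\mathcal C(M,p)$ be the subclass in which $|S|\le M$ always and $\pi_k\le p$ for all $k$. To *approximate* $\mathrm{SVB}$ within $C$ is to return a number in $[\mathrm{SVB},C\cdot\mathrm{SVB}]$. Recall that $\mathrm{NP}\not\subseteq\mathrm{BPP}$ is the standard conjecture that NP-hard problems have no randomized polynomial-time algorithms.

**Theorem 1.**

*(a) For every $M$, there is a $1$-sharp procedure on $\mathcal C(M,1)$.*

*(b) The interval $\hat\tau\pm z\sqrt{\max(\hat V,0)/N}$, with $\hat V$ from (3), runs in polynomial time and is $2$-sharp on $\mathcal C$.*

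*(c) Let $p\in(0,1)$ be rational and $1\le C<1+p$. For some $M$, approximating $\mathrm{SVB}$ within $C$ on $\mathcal C(M,p)$ is NP-hard. Moreover, no polynomial-time procedure is $C$-sharp on $\mathcal C(M,p)$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$.*

*In particular, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, a polynomial-time $C$-sharp procedure on $\mathcal C$ exists if and only if $C\ge2$.*

*Proof.* See Appendix B. Part (a) uses an optimal dual solution of the linear program defining $\mathrm{SVB}$. For part (c), equation (2) shows that the variance is largest when the adjusted outcomes cancel. We construct one large outcome that many small outcomes can offset, but only if they move together. Jointly observable outcomes are independent, so this requires large cliques of conflicts. The data have the same distribution under every compatible coupling. A procedure that reports a short interval must therefore have ruled out such cliques. ∎

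**Remark.** The conventional between-block estimator $N^{-1}\sum_i(\sum_{k\in S_i}x_{ik}/\pi_k)^2$ has mean $\sum_k\sigma_k^2/\pi_k$. By Lemma 1, it is $1/(1-p)$-sharp when all $\pi_k\le p$. On that class, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the best polynomial-time constant lies between $1+p$ and $\min\{2,1/(1-p)\}$.

### 4.1 Application to Network Experiments

The instances in Theorem 1(c) have rare outcomes and small observation probabilities. Neither feature is needed for a constant gap.

Let each block be a network whose units are treated independently with a fixed rational probability $p\in(0,1)$. The *direct effect* compares a unit's outcome when it is treated and its neighbors are not with its outcome when neither it nor its neighbors are treated. The design is specified by the network, and $n$ is the number of units in a block.

**Theorem 2.** *There are constants $\Delta$ and $C>1$, and three positive integers $s_1,s_2,s_3$, with the following property. Consider direct effects on networks of maximum degree at most $\Delta$, under Assumption 1. Let the adjusted control outcomes be zero, and let each adjusted treated outcome be uniform on one of the sets $\{-s_j,s_j\}$. On this class, approximating $\mathrm{SVB}$ within $C$ is NP-hard, and no polynomial-time procedure is $C$-sharp unless $\mathrm{NP}\subseteq\mathrm{BPP}$.*

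*Proof.* See Appendix C, which gives a reduction from the independent set problem. ∎

### 4.2 Application to Dependent Outcomes

We now drop Assumption 1 and return to the simplest design. Each block contains $m$ units, there is no interference, and treatment is assigned by independent fair coins. The target is the treatment effect summed within blocks and averaged across them. For adjusted potential outcomes $\varepsilon_j(1),\varepsilon_j(0)$, equation (1) becomes
$$v=\sum_{j=1}^m\big(\varepsilon_j(1)+\varepsilon_j(0)\big)^2 .$$
An instance now gives a circuit that samples from one compatible distribution, and $n$ is the size of this circuit.

**Theorem 3.** *In this setting it is NP-hard to distinguish $\mathrm{SVB}\ge1$ from $\mathrm{SVB}\le4/m^3$, even if every potential outcome lies in $[-2,2]$ and takes at most nine values. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time procedure is $C$-sharp for any finite $C$.*

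*Proof.* See Appendix D. The observed outcomes in a block certify that a certain unit's two potential outcomes have opposite signs unless a given Boolean formula is satisfiable. They do not reveal which alternative holds. ∎

**Remark.** The unit-by-unit Fréchet–Hoeffding bound remains valid here, and it is close to $4$ on all the constructed instances. Dependence between units can therefore make it loose by an unbounded factor.

## 5 Conclusion

Sharp variance bounds can be defined for any design, but the ease of computing them in two-arm experiments does not carry over. When jointly observable outcomes are independent, the worst-case price of polynomial-time inference is exactly two in variance, or $\sqrt2$ in interval length. A closed-form quadratic bound achieves this guarantee, and no efficient nonlinear refinement improves it unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

These are worst-case statements, and particular designs may still admit efficient sharp bounds. We have not determined the best constant for bounded-degree networks. We also do not know whether Theorem 2 holds for the global treatment effect, whose conflicts form a bipartite graph.

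# Appendix

## A Theoretical Results on Confidence Intervals

Assumption 1 holds throughout this section. Every compatible distribution is supported on the finite grid $\mathcal X=\operatorname{supp}\mu$, and all of them induce the same distribution of the observed data. By the definition of size and Corollary 1, both $\mathrm{SVB}$ and $1/\mathrm{SVB}$ are bounded by polynomials in $n$.

**Lemma 1.** *Suppose each instance in a class has a statistic $\hat b(S,x_S)$ bounded in absolute value by a fixed polynomial in $n$. Suppose that $\mathbb E_S\hat b\ge v(x)$ on $\mathcal X$ and that $\bar b:=\mathbb E_\mu\mathbb E_S\hat b\le C\cdot\mathrm{SVB}$. Then the Wald interval based on the positive part of the average of $\hat b$ over blocks is $C$-sharp.*

*Proof.* The mean of $\hat b$ is $\bar b$ under every compatible distribution, so $\bar b\ge\mathrm{SVB}$. For large enough $\kappa$, Chebyshev's inequality shows that the average of $\hat b$ is $(1+o_p(1))\bar b$ and that $V_N\le(1+o_p(1))\bar b$. The first statement gives (5).

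Given the population, $\sqrt{N/\bar b}\,(\hat\tau-\tau)$ is a sum of independent centered terms that are uniformly $o(1)$. Its variance is $V_N/\bar b$. Lindeberg's theorem, applied along subsequences on which this variance converges, gives centered normal limits of variance at most one. This proves (4). ∎

The next lemma shows that changing the form of the interval cannot avoid the sharp bound. Its proof is a limit-experiment argument in the style of Hájek and Le Cam (van der Vaart, 1998, Chapter 8).

**Lemma 2.** *Consider a sequence of instances. Suppose each has a compatible distribution $\nu$ and a function $\phi$, bounded by a fixed polynomial in $n$, such that*
$$\mathbb E_\nu[\phi\mid x_s]=\sum_{k\in s}\frac{x_k}{\pi_k}\ \text{ whenever }P(S=s)>0,\qquad \mathbb E_\nu\phi^2=O(\mathrm{SVB}). \tag{6}$$
*Let $N\to\infty$ with $N\ge n^\kappa$ for a sufficiently large $\kappa$. If a procedure satisfies (4) for all sequences of compatible distributions, then there is no $c<1$ for which*
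$$P\big(|\mathrm{CI}|\le2z\sqrt{c\,\mathrm{SVB}/N}\big)\to1 .$$

For a fixed instance, (6) holds with $\nu=\mu$ and $\phi=\sum_kx_k/\pi_k$.

*Proof.* Suppose such a $c$ exists, and fix $\eta>0$ with $c<1-\eta$. Let $\gamma^*$ attain $\mathrm{SVB}$, and draw the population from $\Gamma=(1-\eta)\gamma^*+\eta\nu$. Then $\mathbb E_\Gamma v\ge(1-\eta)\mathrm{SVB}$. Choose units so that $\mathbb E_\Gamma v=1$. With probability tending to one, $\sqrt N|\mathrm{CI}|\le2r$, where $r=z\sqrt{c/(1-\eta)}<z$.

*(i) A population statistic that the data confuse with the estimation error.* For one block, let $O=(S,x_S)$ and define
$$e=\sum_{k\in S}\frac{x_k}{\pi_k}-\sum_kx_k,\qquad \psi=\frac{d\nu}{d\Gamma}\,\phi-\sum_kx_k .$$
For every observable $s$ and every function $g$, condition (6) and compatibility give
$$\mathbb E_\Gamma\Big[\frac{d\nu}{d\Gamma}\,\phi\,g(x_s)\Big]=\mathbb E_\nu[\phi\,g(x_s)]=\mathbb E_\Gamma\Big[g(x_s)\sum_{k\in s}\frac{x_k}{\pi_k}\Big].$$
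Hence $\mathbb E[\psi\mid O]=\mathbb E[e\mid O]=:w$. Since $\mathbb E[e\mid x]=0$, the variables $e,\psi,w$ are centered, and
$$\mathbb Ee^2=1,\qquad \mathbb Ee\psi=0,\qquad \mathbb E\psi w=\mathbb Ew^2 .$$
Two applications of Jensen's inequality give
$$\mathbb E_\Gamma\Big(\sum_kx_k\Big)^2\le\mathbb E\Big(\sum_{k\in S}\frac{x_k}{\pi_k}\Big)^2\le\mathbb E_\nu\phi^2 .$$
Together with $d\nu/d\Gamma\le1/\eta$, this yields $\mathbb E\psi^2=O(1)$. For large $\kappa$, all three variables are uniformly $o(\sqrt N)$.

*(ii) Passage to the limit.* Let $U_N,\Psi_N,W_N$ be the sums of $e,\psi,w$ over blocks, divided by $\sqrt N$. Then $U_N=\sqrt N(\hat\tau-\tau)$. Let $J_N$ be $\sqrt N$ times the difference between $\hat\tau$ and the midpoint of $\mathrm{CI}$, with $J_N=0$ if there is no midpoint. Regard $J_N$ as an element of $[-\infty,\infty]$.

Pass to a subsequence on which the covariance matrix of $(e,\psi,w)$ converges and $(U_N,\Psi_N,W_N,J_N)$ converges in distribution to $(U,\Psi,W,J)$. By Lindeberg's theorem, $(U,\Psi,W)$ is centered Gaussian. Moreover, $U\sim\mathcal N(0,1)$ is independent of $\Psi$, and $\operatorname{Cov}(\Psi,W)=\operatorname{Var}W$.

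Condition on the observed data and the procedure's internal randomness. The vectors $(e_i-w_i,\psi_i-w_i)$ are then independent and centered. The entries of their conditional covariance matrices have absolute mean $O(1)$ and are uniformly $o(N)$. By Chebyshev's inequality, the average of these matrices converges in probability to a constant matrix. The conditional Lindeberg theorem now shows that $(U-W,\Psi-W)$ is independent of $(W,J)$. In particular, $J$ is independent of $(U,\Psi)$ given $W$.

The statistic $\Psi_N$ is a function of the population. By (4) and the portmanteau theorem,
$$\mathbb E\big[g(\Psi)\mathbb 1\{|U-J|\le r\}\big]\ge(1-\alpha)\,\mathbb Eg(\Psi)$$
for all bounded continuous $g\ge0$. Therefore
$$P(|U-J|\le r\mid\Psi)\ge1-\alpha\quad\text{almost surely}. \tag{7}$$

*(iii) Averaging over $\Psi$.* Use a regular conditional distribution of $J$ to define $G(u,y)=P(|u-J|\le r\mid W=y)$. For every fixed $y$,
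$$\mathbb E\,G(U,y)\le P(|U|\le r)<1-\alpha .$$
If $\operatorname{Var}W=0$, this contradicts (7). Otherwise $\Psi$ is nondegenerate and $W=aU+b\Psi+\xi$, where $b>0$ and $\xi$ is independent of $(U,\Psi)$. Then (7) says that $\mathbb E\,G(U,aU+bt+\xi)\ge1-\alpha$ for Lebesgue-almost every $t$.

Average this inequality over $t\in[-T,T]$. Since $0\le G\le1$, shifting $t$ by $aU/b$ changes the average by at most $|aU|/(bT)$. Thus
$$1-\alpha\le\frac1{2T}\int_{-T}^T\mathbb E\,G(U,bt+\xi)\,dt+O(1/T)\le P(|U|\le r)+O(1/T).$$
Letting $T\to\infty$ gives a contradiction. ∎

**Lemma 3.** *Let $\rho>1$. Suppose a polynomial-time reduction from an NP-hard problem produces an instance of polynomial size in a given class and a rational number $\Lambda$, such that:*

- *on negative inputs, $\mathrm{SVB}\le\Lambda$;*
- *on positive inputs, $\mathrm{SVB}\ge\rho\Lambda$, and there are $\nu$ and $\phi$ as in Lemma 2.*

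*Then for $C<\rho$, approximating $\mathrm{SVB}$ within $C$ on the class is NP-hard, and a polynomial-time $C$-sharp procedure would imply $\mathrm{NP}\subseteq\mathrm{BPP}$.*

*Proof.* The first claim is immediate. For the second, fix $C<C'<\rho$ and let $N$ be a sufficiently high power of the input length. Simulate data using $\mu$, run the procedure, and record whether $|\mathrm{CI}|\le2z\sqrt{C'\Lambda/N}$. Sampling with fair bits introduces only exponentially small error.

By (5), the probability of this event tends to one along every sequence of negative inputs of growing length. By Lemma 2, it tends to one along no such sequence of positive inputs. Hence, for some $\delta>0$, it is at most $1-2\delta$ on all sufficiently long positive inputs and at least $1-\delta$ on all sufficiently long negative inputs. A constant number of repetitions distinguishes the two cases. ∎

## B Proof of Theorem 1

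### B.1 Parts (a) and (b)

For part (b), apply Lemma 1 to $\hat b=\sum_{k,l\in S}B_{kl}x_kx_l/\pi_{kl}$. This statistic is polynomially bounded and computable in polynomial time. Proposition 1 gives $\mathbb E_S\hat b\ge v$ and $\bar b=2D\le2\,\mathrm{SVB}$.

For part (a), linear programming duality gives a function $b(x)=\sum_sg_s(x_s)$, with the sum over observable sets, such that $b\ge v\ge0$ on $\mathcal X$ and $\mathbb E_\mu b=\mathrm{SVB}$. Its Hoeffding decomposition under $\mu$ is
$$b=\sum_Ib_I,\qquad b_I(x_I)=\sum_{J\subseteq I}(-1)^{|I\setminus J|}\,\mathbb E_\mu[b\mid x_J].$$
Here $b_I=0$ unless $I$ is contained in an observable set. Therefore
$$\hat b=\sum_{I\subseteq S}\frac{b_I(x_I)}{P(I\subseteq S)}$$
satisfies $\mathbb E_S\hat b=b$.

Every value of $x_J$ has $\mu$-probability at least $n^{-|J|}$. Since $b\ge0$, it follows that $0\le\mathbb E_\mu[b\mid x_J]\le n^{|J|}\,\mathrm{SVB}$. Hence $|\hat b|\le4^Mn^{M+1}\,\mathrm{SVB}$, and Lemma 1 applies with $C=1$. ∎

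### B.2 Part (c)

We use the following theorem of Petrank (1994). For some $\epsilon_0>0$, it is NP-hard to distinguish 3-colorable graphs from graphs in which every assignment of three colors leaves at least a fraction $\epsilon_0$ of the edges monochromatic.

**Lemma 4.** *For every $\delta\in(0,1)$ there is an $M\ge2$ for which the following problem is NP-hard. The input is a graph whose vertices are partitioned into $m$ independent sets, called parts, each of size $M$. In positive inputs, the vertices can also be partitioned into $M$ cliques of size $m$. In negative inputs, every clique has at most $\delta m$ vertices.*

*Proof.* Start from a graph with edge set $E$ in Petrank's problem. Create one vertex for each edge and each of the six proper colorings of its endpoints. Join two vertices if they belong to different edges and their colorings agree on any common endpoint. The resulting graph has $|E|$ parts of size six.

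If a proper 3-coloring exists, its six color permutations partition the new graph into six cliques of size $|E|$. Conversely, a clique determines a partial coloring that properly colors all its edges. On negative inputs, cliques therefore have at most $(1-\epsilon_0)|E|$ vertices.

Choose $r$ with $(1-\epsilon_0)^r\le\delta$ and take the $r$-fold strong product. Its vertices are $r$-tuples, and distinct tuples are adjacent if they are equal or adjacent in every coordinate. Products of parts are independent sets, and products of cliques are cliques. Every clique is contained in the product of its coordinate projections, which are cliques. The claim follows with $M=6^r$ and $m=|E|^r$. ∎

Put $q=1-p$, and choose a rational $\delta\in(0,1)$ such that
$$\rho:=\frac{1+p(1-\delta)}{1+6\delta}>C .$$
Take a graph from Lemma 4. We may assume $m\ge1/p$, by starting from disjoint copies of the coloring input if necessary.

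*(i) The instance.* There is one coordinate for each vertex and an additional coordinate $0$. The design has three branches.

- With probability $p$, let $S=\{0\}$.
- With probability $q(1-\delta)$, let $S$ be a uniformly chosen part.
- With probability $q\delta$, choose a uniform pair of distinct vertices and toss a fair coin. If the vertices are nonadjacent, the coin decides whether $S$ contains both or neither. If they are adjacent, it decides which one forms $S$.

Every observed set of vertices is an independent set, and every nonadjacent pair is observable. Each vertex has the same observation probability $\pi_*$, with
$$m\pi_*=q(1-\delta)+q\delta/M\in[q(1-\delta),\,q].$$

Let $\theta=\delta/(m^2M^3)$ and $\sigma^2=M\theta(1-\theta)$. Specify the marginals by
$$x_0=H-M\theta,\quad H\sim\mathrm{Binomial}(M,\theta),\qquad x_l=-\frac qm(\xi_l-\theta),\quad \xi_l\sim\mathrm{Bernoulli}(\theta).$$
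Since $M$ is constant, this is an instance of polynomial size in $\mathcal C(M,p)$. Define
$$\Lambda_0=\sum_k\frac{\sigma_k^2}{\pi_k}-\sigma^2=\sigma^2\Big(\frac qp+\frac{q^2}{m\pi_*}\Big).$$
The bounds on $m\pi_*$ give
$$q\sigma^2\le\Lambda_0\le\frac{q(1+p)\sigma^2}{p(1-\delta)} .$$
With $L=\sum_{l\ne0}x_l$, equation (2) becomes
$$\mathbb E_\gamma v=\Lambda_0-2\,\mathbb E_\gamma x_0L-\mathbb E_\gamma L^2. \tag{8}$$

*(ii) Positive inputs.* Give the $M$ cliques independent $\mathrm{Bernoulli}(\theta)$ variables $\zeta_1,\dots,\zeta_M$. Set $\xi_l=\zeta_j$ on clique $j$, and set $H=\sum_j\zeta_j$. An observed set meets each clique at most once, so this distribution is compatible. It has $L=-qx_0$. By (8),
$$\mathrm{SVB}\ge\Lambda_0+(2q-q^2)\sigma^2=\Lambda_0+q(1+p)\sigma^2\ge\big(1+p(1-\delta)\big)\Lambda_0 .$$

To verify (6), let $\nu$ use the same $\xi_l$ but draw $H$ independently, and set
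$$\phi=\frac{x_0}{p}-\frac{q}{m\pi_*}\sum_j(\zeta_j-\theta).$$
Conditioning on an observed set keeps exactly the terms belonging to its members, which gives the required identity. Also, $\mathbb E_\nu\phi^2\le\sigma^2\{p^{-2}+(1-\delta)^{-2}\}=O(\mathrm{SVB})$.

*(iii) Negative inputs.* Let $\gamma$ be compatible and put $W=\sum_l\xi_l$. For each nonadjacent pair, both indicators equal one with probability $\theta^2$. Hence $\{l:\xi_l=1\}$ is a clique except with probability at most $(mM\theta)^2/2$.

When this set is a clique, $W\le\delta m$. In all cases, $HW\le mM^2$. Therefore
$$\mathbb E_\gamma HW\le\delta mM\theta+\tfrac12m^3M^4\theta^2=\tfrac32\delta mM\theta\le3\delta m\sigma^2 .$$
By (8) and $H,W\ge0$,
$$\mathbb E_\gamma v\le\Lambda_0+\frac{2q}{m}\operatorname{Cov}_\gamma(H,W)\le\Lambda_0+6\delta q\sigma^2\le(1+6\delta)\Lambda_0 .$$
Lemma 3, with $\Lambda=(1+6\delta)\Lambda_0$, completes the proof. ∎

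## C Proof of Theorem 2

Write $\operatorname{ind}(G)$ for the size of a largest independent set of $G=(V,E)$. We use the following form of the gap amplification of Alon et al. (1995). There are an integer $d\ge2$ and a rational $\beta>0$ such that, among graphs of maximum degree at most $d$, it is NP-hard to distinguish $\operatorname{ind}(G)\ge4\beta|V|$ from $\operatorname{ind}(G)\le\beta|V|$.

*(i) The instance.* Add edges with a single endpoint until every vertex lies in exactly $d$ edges. These added edges impose no restriction on independent sets.

Create two units $t_u,h_u$ for each vertex $u$, and one unit $g_e$ for each edge $e$. Join $h_u$ to $t_u$, join $t_u$ to $g_e$ when $u\in e$, and join $g_e$ to $g_{e'}$ when the two edges share an endpoint. This network has maximum degree at most $\Delta=2d$. The observable sets of treated outcomes are exactly its independent sets.

We use the name of each unit also for a uniform random sign attached to it. With $L=\lceil d^2/\beta\rceil$, the adjusted treated outcomes are $Lt_u$, $-(d-1)h_u$ and $-g_e$. There are at most $d^2|V|/2$ adjacent pairs of edge units, so (2) gives
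$$\big|\mathbb E_\gamma v-D-2L\,\Phi(\gamma)\big|\le d^2|V|,\qquad \Phi(\gamma)=(d-1)\sum_u\mathbb E_\gamma h_ut_u+\sum_e\sum_{u\in e}\mathbb E_\gamma g_et_u. \tag{9}$$
We will show that
$$\operatorname{ind}(G)\le\max_{\gamma\in\Pi}\Phi(\gamma)-(d-1)|V|\le2\operatorname{ind}(G). \tag{10}$$

*(ii) The lower bound.* Let $I^*$ be a largest independent set of $G$. For $u\in I^*$, group $t_u$ with all $g_e$ such that $u\in e$. For $u\notin I^*$, group $t_u$ with $h_u$. Put each remaining unit in a group by itself. The groups are disjoint cliques of the network. Giving each group one independent uniform sign therefore defines a compatible distribution. Its value is
$$\Phi=d|I^*|+(d-1)(|V|-|I^*|)=(d-1)|V|+\operatorname{ind}(G).$$

*(iii) The upper bound.* Let $\gamma$ be compatible. Put $y_u=t_u-h_u\in\{0,\pm2\}$ and $I=\{u:y_u\ne0\}$. Signs of nonadjacent units are uncorrelated, so $\mathbb Eg_et_u=\mathbb Eg_ey_u$, and $\mathbb Ey_uy_{u'}=0$ for $u\ne u'$. Checking the possible values shows that
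$$|y_u+y_{u'}|=2\,\mathbb 1\{u\in I\}+2\,\mathbb 1\{u'\in I\}-2\,\mathbb 1\{u,u'\in I\}+\tfrac12y_uy_{u'} .$$
For an edge $e=\{u,u'\}$, it follows that
$$\mathbb E\,g_e(t_u+t_{u'})\le2P(u\in I)+2P(u'\in I)-2P(u,u'\in I).$$
An added edge $e=\{u\}$ contributes at most $\mathbb E|y_u|=2P(u\in I)$. Finally, $\mathbb Eh_ut_u=1-2P(u\in I)$.

Let $e(I)$ be the number of edges of $G$ inside $I$. Summing these relations gives
$$\Phi(\gamma)\le(d-1)|V|+2\,\mathbb E\big(|I|-e(I)\big).$$
Deleting one endpoint of each edge inside $I$ leaves an independent set. Thus $|I|-e(I)\le\operatorname{ind}(G)$, which proves (10).

*(iv) The gap.* Set $\Lambda=D+2L(d-1+2\beta)|V|+d^2|V|$. By (9) and (10), negative inputs have $\mathrm{SVB}\le\Lambda$, while positive inputs have
$$\mathrm{SVB}\ge\Lambda+(4L\beta-2d^2)|V|\ge\Lambda+2d^2|V| .$$
All $\pi_k$ lie in $[p(1-p)^\Delta,p]$, so $\Lambda=O(|V|)$. The ratio between the two cases is therefore at least a constant $\rho>1$. The same bounds on $\pi_k$ give (6) with $\nu=\mu$ and $\phi=\sum_kx_k/\pi_k$. Lemma 3 completes the proof. ∎

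## D Proof of Theorem 3

We use the standard reduction from satisfiability to 3-coloring (Garey, Johnson and Stockmeyer, 1976) in the following form. From a Boolean formula one can construct, in polynomial time, a graph without isolated vertices that contains a distinguished vertex $o$ and a vertex for each variable. An assignment satisfies the formula if and only if some proper 3-coloring gives exactly its true variables the color of $o$. Such a coloring can be computed from the assignment in polynomial time.

Given a formula $F$, introduce four new bits $r=(r_{00},r_{01},r_{10},r_{11})$. Apply the reduction to the formula
$$\text{“}r_{00}+r_{01}+r_{10}+r_{11}\text{ is odd, or }F\text{ holds.”}$$
A *test pair* is either an edge of the resulting graph or a pair consisting of $o$ and the vertex of one of the four bits. A *query* is a test pair together with a bit $b$.

*(i) The population.* Define a distribution $\Gamma^{\mathrm{odd}}$ as follows. Draw $r$ uniformly among vectors of odd parity. Compute a corresponding proper coloring $\chi$ with values in $\mathbb Z_3$, and permute its colors uniformly at random. For each vertex $u$, draw an independent uniform share $\ell_u^0\in\mathbb Z_3$ and set $\ell_u^1=\chi(u)-\ell_u^0$. The *answer* to the query $((u,u'),b)$ is $(\ell_u^b,\ell_{u'}^b)$.

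Take two complete binary trees of polynomial size. Label the leaves of each with queries so that every query occurs in both. Assign a value in $\mathbb Z_3^2$ to each node. A root has value zero, a leaf has the answer to its query, and all other values are independent and uniform.

A block consists of one unit for each internal node and one special unit. Let $m$ be their number and $\lambda=m^{-2}$. Under treatment $a\in\{0,1\}$, a node unit reveals the *increment* from its own value to that of its child $a$. The increment is encoded as one of nine fixed numbers in $[0,\lambda]$. The special unit has outcomes
$$\varepsilon_*(a)=(-1)^{r_{a0}+r_{a1}}+\lambda r_{a0},$$
so that treatment $a$ reveals exactly the bits $r_{a0}$ and $r_{a1}$.

The instance is given by the sampler for $\Gamma^{\mathrm{odd}}$. If $F$ is satisfiable, a satisfying assignment also allows the same construction with even parity. Call that distribution $\Gamma^{\mathrm{even}}$.

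*(ii) The two parities are observationally equivalent.* Fix a treatment assignment. Each internal node selects one child, which partitions each tree into disjoint descending paths ending at leaves. Condition on $r$ and all answers. Along the path from a root, the observed increments are uniform subject to summing to the answer at its leaf. Along any other path, they are a bijective function of the uniform values at its internal nodes, and hence are uniform. Different paths are independent. The distribution of the observations is therefore determined by the joint distribution of two answers and the two bits revealed by the special unit.

A single share of a vertex is uniform and independent of the coloring. The two answers contain both shares of a vertex only if the queries have different bits $b$ and both test pairs contain that vertex. They thus reveal the colors of no vertex, one vertex, or one test pair.

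Because the colors were permuted uniformly, one vertex has a uniform color, and an edge has a uniform pair of distinct colors. The remaining test pairs have uniformly chosen equal or distinct colors, according to one bit of $r$. Given $r$, the distribution of the observations consequently depends on at most three of its bits, and not on which coloring was computed. Any three bits are independent and uniform under either parity.

Hence $\Gamma^{\mathrm{even}}$ is compatible whenever $F$ is satisfiable. In that case $\mathrm{SVB}\ge(2-2\lambda)^2\ge1$.

*(iii) Unsatisfiable formulas.* Take a point in the support of any compatible distribution. Under every treatment assignment, its observed part must also be possible under $\Gamma^{\mathrm{odd}}$. Decode $r$ from the special unit, and decode an answer at each leaf by summing the increments from the root.

One treatment assignment can select any leaf of the first tree, any leaf of the second, and either outcome of the special unit. It follows that any two decoded values of a share $\ell_u^b$ from different trees agree. Every share occurs in both trees, so all its decoded values agree.

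Define $\chi(u)=\ell_u^0+\ell_u^1$. Selecting the two queries of an edge shows that $\chi$ is proper. Selecting the two queries of a bit's test pair, together with the outcome that reveals this bit, shows that $\chi$ encodes the decoded $r$.

If $F$ is unsatisfiable, $r$ must therefore have odd parity. Every unit then has $|\varepsilon_j(1)+\varepsilon_j(0)|\le2\lambda$, and $\mathrm{SVB}\le4m\lambda^2=4/m^3$. This proves the first claim.

*(iv) Confidence intervals.* Suppose a polynomial-time $C$-sharp procedure exists. Run it on data simulated from $\Gamma^{\mathrm{odd}}$, with $N$ a sufficiently high power of the input length. We may assume that $m\to\infty$ with this length. For unsatisfiable $F$, condition (5) gives $\sqrt N|\mathrm{CI}|=o_p(1)$.

Now let $F$ be satisfiable, and let $\tau_0$ be the unconditional mean of $\hat\tau$. Under $\Gamma^{\mathrm{even}}$, each block's effect is at most $1/m$ in absolute value, so $\sqrt N(\tau-\tau_0)=o_p(1)$. Under $\Gamma^{\mathrm{odd}}$, we have $v\le4/m^3$, so $\sqrt N(\tau-\hat\tau)=o_p(1)$. The data have the same distribution in both cases. Applying (4) to each shows that, with probability at least $1-2\alpha-o(1)$, the interval comes within $o(N^{-1/2})$ of both $\tau_0$ and $\hat\tau$.

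Each block contributes twice a uniform sign, plus $O(1/m)$, to $N\hat\tau$. Hence $\sqrt N(\hat\tau-\tau_0)$ converges in distribution to $\mathcal N(0,4)$. For a sufficiently small constant $c>0$, it follows that
$$P\big(\sqrt N|\mathrm{CI}|>c\big)\ge\frac{1-2\alpha}{2}-o(1).$$
A constant number of repetitions of this test decides satisfiability with bounded error. Thus $\mathrm{NP}\subseteq\mathrm{BPP}$. ∎
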